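\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Rapid Mixing for Directed Networks Conditioned on a Differentially Private Bi-degree Sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The likelihood of a privatized bi-degree sequence is a sum over all directed graphs, and inference usually avoids it by using moment equations or one denoised graph. We show that simple Markov chains handle this sum efficiently. For every model with independent directed edges, every privacy parameter $\epsilon$ and every output of the discrete Laplace mechanism, the conditional distribution of the network satisfies the Efron--Stein inequality with constant $e^\epsilon$. The constant is best possible up to a factor of two. If $\epsilon$ is fixed and the edge probabilities are bounded away from one, the Gibbs sampler on $n$ nodes mixes in the optimal $O(n^2\log n)$ updates. In the $p_0$ model, a synthetic graph can then be drawn in time nearly linear in its expected size. When the degree parameters are unknown and a lower bound on the Fisher information exceeds an explicit noise level by a fixed factor, the exact log-likelihood is concave, and the data augmentation sampler with a log-concave prior has a spectral gap bounded below independently of $n$. These two conclusions hold for every output under discrete Gaussian noise. Under Laplace noise they hold with high probability on a box of radius $\epsilon/32$ around the true parameter.
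\end{abstract}

\section{Introduction}

Networks of sexual contacts or private messages can rarely be published as they are. A common compromise is to publish the degrees of the nodes after adding noise that guarantees differential privacy [Dwork et al.\ (2006), Hay et al.\ (2009)]. The analyst must then learn about the model, and about the hidden network, from the noisy degrees alone.

Point estimation from such data is now well developed. Karwa and Slavkovi\'c (2016) project the noisy degrees onto the graphical sequences and obtain an asymptotically normal estimator in the $\beta$-model. For directed networks, Yan (2021) shows that the moment equations of the $p_0$ model can be used without projection. That paper also gives a denoising algorithm that returns one synthetic graph, intended for inference on the network structure. Chang et al.\ (2024) study edge flipping, and Mandal and Nandy (2026) derive minimax rates. These methods do not describe which networks are plausible given the release. The moment estimator may also fail to exist, as it does in $54.9\%$ of the releases at $\epsilon=2$ for the message network analyzed by Yan (2021).

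The principled approach is to treat the network as missing data [Williams and McSherry (2010)]. Ju et al.\ (2022) propose a general data augmentation sampler for privatized data and give conditions for its geometric ergodicity. For a network, one needs to know how the rate of convergence depends on the number $n$ of nodes. There are $n(n-1)$ missing variables, $2n$ noisy statistics and $2n-1$ parameters. A single edge can change the conditional odds of order $n$ other edges by a constant factor, so the usual weak dependence conditions fail.

The conditional distribution of the network is a Holant measure with log-concave signatures, and the closest results come from that literature. Chen and Gu (2024) prove optimal mixing when each node has boundedly many possible neighbors. Chen, Chen and Zhang (2026) remove this restriction from the spectral independence bound, which still involves the largest admissible degree, here $n-1$. The criterion of Chen et al.\ (2025) gives optimal mixing in our problem when $\epsilon\le\log2$ and the edge odds are bounded. For larger $\epsilon$ it gives a spectral gap when the odds are small. Spectral independence is known to imply optimal mixing when all marginal probabilities are bounded below [arXiv:2612.46366], a condition that excludes sparse networks. Finally, OpenAI (2026) and Chen and Liu (2026) give approximation schemes for common bases of two matroids and related two-margin problems. We therefore do not claim polynomial time at a fixed parameter as new. Our subject is the ordinary Gibbs sampler, its optimal running time, and the case of unknown parameters.

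We make three contributions. First, for independent edges we prove that conditioning on the Laplace release costs at most a factor $e^\epsilon$ in the Efron--Stein inequality, with no condition on $n$, $\epsilon$, the edge probabilities or the output. The key observation is that a bi-degree sequence is a single histogram, and the inequality extends to noisy histograms of arbitrary independent records. Second, for fixed $\epsilon$ and bounded edge odds we prove an entropy inequality that allows arbitrarily sparse networks. It yields optimal mixing and, in the $p_0$ model, a nearly linear time sampler and a nearly quadratic time approximation of the likelihood. Third, we bound the information lost to the noise. When this bound is smaller than the Fisher information, we obtain concavity of the exact log-likelihood and explicit convergence rates for the EM algorithm and for data augmentation. The bound is global for Gaussian noise, and local with high probability for Laplace noise.

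Section \ref{sec:model} describes the mechanism and the model. Section \ref{sec:var} presents the variance inequality. Section \ref{sec:syn} treats synthetic graphs and the likelihood, and Section \ref{sec:par} treats the degree parameters. Section \ref{sec:dis} is a discussion. The proofs are in the Appendix.

\section{The likelihood of a differentially private bi-degree sequence}
\label{sec:model}

Let $A=(a_{i,j})$ be the adjacency matrix of a directed graph on $n\ge3$ nodes without loops or multiple edges. We write $r=(i,j)$ for one of the $N=n(n-1)$ ordered pairs and $A_{-r}$ for the entries other than $a_r$. We also identify $A$ with its edge set. The bi-degree sequence $d=d(A)$ consists of the out-degrees $d_i^+=\sum_{j\ne i}a_{i,j}$ and the in-degrees $d_j^-=\sum_{i\ne j}a_{i,j}$.

\subsection{The released sequence}

A mechanism is $\epsilon$-edge differentially private if changing one edge multiplies the probability of any output by at most $e^\epsilon$. The curator releases $z=d+\xi$, where the $2n$ coordinates of $\xi$ are independent with a positive mass function $q$ on $\mathbb Z$. Throughout, we assume that for some finite $K$,
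\begin{equation}\label{eq:K}
1\le \frac{q(k)^2}{q(k-1)q(k+1)}\le K,\qquad k\in\mathbb Z .
\end{equation}
The two main examples are
\begin{align*}
\text{Laplace noise:}&\quad q(k)=\tanh(\epsilon/4)\,e^{-\epsilon|k|/2}, & K&=e^{\epsilon};\\
\text{Gaussian noise:}&\quad q(k)\propto e^{-k^2/(2\sigma^2)}, & K&=e^{1/\sigma^2}.
\end{align*}
The first is the $\epsilon$-edge differentially private mechanism of Yan (2021). The second satisfies zero-concentrated differential privacy with parameter $1/\sigma^2$ [Canonne, Kamath and Steinke (2020)]. In both cases $\log K$ is the privacy parameter.

\subsection{The model and the conditional distribution}

Let the $a_r$ be independent, with success probabilities $p_r\in(0,1)$ and odds $\lambda_r=p_r/(1-p_r)$. This includes block models with known blocks and models with edge covariates. The $p_0$ model has $\lambda_{i,j}=e^{\alpha_i+\beta_j}$ and parameter $\theta=(\alpha,\beta)$. The likelihood and the conditional distribution of the network are
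\[
\P(z)=\sum_A\P(A)\prod_{v}q(z_v-d_v(A)),\qquad
\mu(A)=\frac{\P(A)\prod_v q(z_v-d_v(A))}{\P(z)},
\]
where $v$ runs over the $2n$ coordinates, which we label $i^+$ and $j^-$.

The \emph{Gibbs sampler} redraws each $a_r$ from $\mu(\cdot\mid A_{-r})$ at the times of its own Poisson process of rate one. One unit of time thus costs $N$ updates on average. Its spectral gap is the infimum of $\sum_r\E_\mu\Var_\mu(G\mid A_{-r})/\Var_\mu(G)$ over nonconstant functions $G$.

\section{A variance inequality for the conditional distribution}
\label{sec:var}

Before $z$ is observed, the Efron--Stein inequality says that this ratio is at least one. The first theorem says how much of the inequality survives conditioning.

\begin{theorem}\label{thm:var}
Assume that the edges are independent and that \eqref{eq:K} holds. For every $z\in\mathbb Z^{2n}$ and every function $G$ of the network,
\begin{equation}\label{eq:ES}
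\Var_\mu(G)\le K\sum_r\E_\mu\Var_\mu(G\mid A_{-r}).
\end{equation}
In particular, under Laplace noise the Gibbs sampler has spectral gap at least $e^{-\epsilon}$.
\end{theorem}

The idea of the proof is as follows. Regard each pair $(i,j)$ as a record. Put it in cell $i^+$ if the edge is present, and in cell $j^-$ if the edge is absent. The cell counts are
\begin{equation}\label{eq:hist}
k_{i^+}=d_i^+,\qquad k_{j^-}=n-1-d_j^- .
\end{equation}
Although an edge affects two degrees, a record now occupies exactly one cell. We study an auxiliary chain in which a record moves at a rate determined by its own cell only. The interactions within a cell then add up to a perfect square, however many records the cell contains. This gives the following more general result.

\begin{proposition}\label{prop:hist}
Let finitely many records $x_r$ have distributions $\pi_r$ on a finite set of cells, and let $k_v$ be the number of records in cell $v$. Let each $g_v:\mathbb Z\to(0,\infty)$ satisfy \eqref{eq:K} in place of $q$, and put $\mu(x)\propto\prod_r\pi_r(x_r)\prod_vg_v(k_v)$.\\
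(i) For every $G$, $\Var_\mu(G)\le K\sum_r\E_\mu\Var_\mu(G\mid x_{-r})$.\\
(ii) If also $g_v(k-1)g_v(k+1)\le(1-\kappa)g_v(k)^2$ for all $v,k$ and some $\kappa>0$, then $\Cov_\mu(k)\preceq\kappa^{-1}I$.
\end{proposition}

The proof uses the discrete Bochner method of Boudou et al.\ (2006), which G\"obel et al.\ (2026) and Chen and Wang (2026) recently applied to chains that insert and delete single elements. We combine it with the duality step familiar from $L^2$ proofs of the Brascamp--Lieb inequality.

\begin{remark}
Under Laplace noise, no constant below $(1+e^\epsilon)/2$ is valid in \eqref{eq:ES} for all models. Take $n=3$, $\theta=0$ and all $z_v=1$. Order the pairs cyclically as $12,13,23,21,31,32$, and let $s_l=(-1)^l(2a_l-1)$ for the $l$th pair. Under $\mu$, each disagreement $s_l\ne s_{l+1}$ has weight $e^{-\epsilon/2}$. Hence $\E_\mu(s_l\mid A_{-l})=\tanh(\epsilon/2)(s_{l-1}+s_{l+1})/2$. It follows that $G=\sum_ls_l$ satisfies $\sum_l\{G-\E_\mu(G\mid A_{-l})\}=2G/(1+e^\epsilon)$.
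\end{remark}

\section{Synthetic directed graphs and the likelihood}
\label{sec:syn}

In this section the noise is Laplace, so $K=e^\epsilon$. Let $M=\sum_r\lambda_r$. If all $\lambda_r\le\Lambda$, then $M$ is at most $1+\Lambda$ times the expected number of edges. Define
\[
b_r(A)=\frac{\mu(A\cup r)}{\mu(A)}
=\lambda_r\frac{q(z_i^+-d_i^+-1)\,q(z_j^--d_j^--1)}{q(z_i^+-d_i^+)\,q(z_j^--d_j^-)},\qquad r=(i,j)\notin A,
\]
and $b_r(A)=0$ for $r\in A$. Then
\begin{equation}\label{eq:b}
\lambda_r/K\le b_r(A)\le K\lambda_r,\qquad r\notin A.
\end{equation}
For a sparse network most Gibbs updates leave an absent edge absent. The following chain, which is also reversible for $\mu$, avoids this waste.

\begin{algorithm}[Drawing a synthetic graph]\label{alg}
Start from the empty graph and run the following moves until time $T$.
\begin{enumerate}
\item Delete each present edge at rate one.
\item At rate $KM$, choose a pair $r$ with probability $\lambda_r/M$, and insert it with probability $b_r(A)/(K\lambda_r)$.
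\end{enumerate}
\end{algorithm}

A spectral gap alone loses a polynomial factor in the mixing time, so we need an entropy inequality. We prove it by revealing the edges gradually, as in Chen et al.\ (2021) and Chen and Eldan (2022). Used directly, that argument loses a constant factor in each unit of time. We instead separate the edges whose conditional probability has become unusually large, and show that their total contribution is bounded by the right side of the inequality.

Write $\partial_rF(A)=F(A\cup r)-F(A\setminus r)$. Running times count arithmetic operations, elementary functions and uniform random numbers.

\begin{theorem}\label{thm:ent}
Assume independent edges with all $\lambda_r\le\Lambda$, where $\Lambda\ge1$, and Laplace noise. Let $C=126K^2(8K^3\Lambda)^{K-1}$. The following hold for every $z$ and $\delta\in(0,1)$, with implied constants depending only on $\epsilon$ and $\Lambda$.\\
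(i) For every $F>0$ with $\E_\mu F=1$,
\[
\E_\mu(F\log F)\le C\sum_r\E_\mu(b_r\,\partial_rF\,\partial_r\log F).
\]
(ii) From any initial graph, the Gibbs sampler is within total variation distance $\delta$ of $\mu$ after time $O(\log(n/\delta))$, that is, after $O(n^2\log(n/\delta))$ expected updates.\\
(iii) With $T=C\log(1+KM/\delta^2)$, the output of Algorithm \ref{alg} is within total variation distance $\delta$ of $\mu$. In the $p_0$ model its expected running time is $O(n+M\log^2(n/\delta))$.
\end{theorem}

\begin{remark}
No lower bound on the edge probabilities is needed. The order in (ii) cannot be improved for any $\epsilon$. Indeed, if $\theta=0$ and $z=0$, then $\mu$ is a product measure. Started from the complete graph, the edge count has bias of order $Ne^{-t}$ and standard deviation $O(N^{1/2})$, so time of order $\log n$ is necessary.
\end{remark}

The algorithm uses only $z$ and the model. It needs no further privacy budget if the parameter is public or is computed from $z$. Annealing in $\epsilon$, a standard device [e.g., \v{S}tefankovi\v{c}, Vempala and Vigoda (2009)], now gives the likelihood.

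\begin{theorem}\label{thm:lik}
In the $p_0$ model, under the assumptions of Theorem \ref{thm:ent}, $\P_\theta(z)$ can be computed with relative error at most $\delta$, with probability at least $3/4$, in expected time $O(n+(1+M)^2\delta^{-2}\log^2(n/\delta))$.
\end{theorem}

\section{Inference for the degree parameters}
\label{sec:par}

We now consider the $p_0$ model with unknown $\theta$. Let $\ell(\theta)=\log\P_\theta(z)$, and let $V(\theta)=\Cov_\theta(d)$ be the Fisher information of the original network. Differentiation gives
\begin{equation}\label{eq:hess}
\nabla\ell=\E_\theta(d\mid z)-\E_\theta d,\qquad -\nabla^2\ell=V(\theta)-\Cov_\theta(d\mid z).
\end{equation}
The last term is the information lost to the noise.

\begin{theorem}\label{thm:cov}
(i) Under Gaussian noise, $\Cov_\theta(d\mid z)\preceq(\sigma^2+1)I$ for all $\theta$ and all $z$.\\
(ii) Under Laplace noise, let $A\sim\P_{\theta^*}$ and $\delta\in(0,1)$. With probability at least $1-\delta$,
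\[
\Cov_\theta(d\mid z)\preceq\frac{128}{\epsilon^2}\Big(1+\log\frac{4n}{\delta}\Big)^2I
\quad\text{for all $\theta$ with }\|\theta-\theta^*\|_\infty\le\frac{\epsilon}{32}.
\]
\end{theorem}

We identify the parameter by restricting it to $H=\{\theta:\sum_i\alpha_i=\sum_j\beta_j\}$. Let $\Theta$ be a compact convex set with nonempty interior in $H$, and put
\[
\omega=(n-2)\min_{\theta\in\Theta}\min_r p_r(1-p_r).
\]
This is a lower bound on $V(\theta)$ as a quadratic form on $H$. Given a prior on $\Theta$, the \emph{data augmentation sampler} is a chain on $(\theta,A)$. It runs the Gibbs sampler on $A$ at the current $\theta$, and at rate one it redraws $\theta$ from the ordinary posterior given $A$. Its stationary distribution is the exact posterior given $z$.

\begin{theorem}\label{thm:joint}
Assume \eqref{eq:K}, and suppose that $\Cov_\theta(d\mid z)\preceq sI$ on $\Theta$ for some $s<\omega$.\\
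(i) For $\theta\in\Theta$, $(1-s/\omega)V(\theta)\preceq-\nabla^2\ell(\theta)\preceq V(\theta)$ as quadratic forms on $H$. In particular, $\ell$ has a unique maximizer on $\Theta$.\\
(ii) From any point of $\Theta$, each step of the EM algorithm on $\Theta$ multiplies the Euclidean distance to this maximizer by at most $s/\omega$.\\
(iii) For every log-concave prior density on $\Theta$, the data augmentation sampler has spectral gap at least $(1-\sqrt{s/\omega})/K$.
\end{theorem}

\begin{remark}
Under Gaussian noise we may take $s=\sigma^2+1$. The theorem then applies to every $z$, including outputs with negative entries, as soon as $p_r(1-p_r)>(\sigma^2+1)/(n-2)$ on $\Theta$. This allows bounded expected degrees. Under Laplace noise, concavity for all $z$ is false even in dense networks. For $z=0$, $\ell$ equals $\sum_r\log\{(1+e^{-\epsilon}\lambda_r)/(1+\lambda_r)\}$ up to a constant, which is strictly convex on $H$ where all $\lambda_r>e^{\epsilon/2}$.
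\end{remark}

For Laplace noise, a pilot estimator locates a region on which the theorem applies. Let $\widehat\theta$ be the moment estimator of Yan (2021), shifted into $H$, and set to zero if it does not exist.

\begin{corollary}\label{cor}
Fix $\epsilon$ and $B$, and use Laplace noise. Let $\theta^*$ be drawn from a log-concave prior density on $\{\theta\in H:\|\theta\|_\infty\le B\}$, and let $\Theta$ be the part of this set where $\|\theta-\widehat\theta\|_\infty\le\epsilon/64$. Then the posterior probability of $\Theta$ tends to one in probability. With probability tending to one, the data augmentation sampler restricted to $\Theta$ has spectral gap at least $e^{-\epsilon}\{1-O(n^{-1/2}\log n)\}$.
\end{corollary}

\section{Discussion}
\label{sec:dis}

We have shown that a network with independent edges, conditioned on its private bi-degree sequence, keeps the variance inequality of a product measure up to a factor set by the privacy parameter alone. Under the conditions of Sections \ref{sec:syn} and \ref{sec:par}, likelihood and Bayesian inference can therefore be based on simple chains with proved rates.

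The results have several limits. The constant in Theorem \ref{thm:var} is nearly sharp, but the constant in Theorem \ref{thm:ent} grows very quickly with $\epsilon$, and we do not know whether its dependence on $\Lambda$ is necessary. Theorem \ref{thm:joint} bounds a spectral gap rather than a mixing time from the worst starting point. It counts a draw from the log-concave posterior given $A$ as one update, and it does not cover $s\ge\omega$. Its application to Laplace noise is local.

The representation \eqref{eq:hist} uses both the direction of the edges and the independence of $a_{i,j}$ and $a_{j,i}$. Our proof of \eqref{eq:ES} therefore does not extend to undirected networks or to the $p_1$ model with reciprocity. It would be interesting to know which forms of edge dependence preserve the inequality.

\appendix
\section{Proofs}

\subsection{Proofs of Proposition \ref{prop:hist} and Theorem \ref{thm:var}}

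We work on the support of $\pi=\prod_r\pi_r$. Put $w(k)=\prod_vg_v(k_v)$ and $Z=\E_\pi w(k)$, and let $\one_v$ be the unit vector of cell $v$. Define
\[
c_v=\frac{g_v(k_v-1)}{g_v(k_v)},\qquad
\kappa_v=1-\frac{g_v(k_v)g_v(k_v-2)}{g_v(k_v-1)^2}\in[0,1-1/K].
\]
Let $D_rF$ be $F$ minus its average over $x_r\sim\pi_r$. The $D_r$ are commuting orthogonal projections in $L^2(\pi)$. Set $L_rF=c_{x_r}D_rF$ and $L=\sum_rL_r$.

The function $w(k)c_{x_r}=w(k-\one_{x_r})$ does not depend on $x_r$. Hence
\[
\E_\mu(G\,L_rF)=Z^{-1}\E_\pi\{w(k-\one_{x_r})\,D_rG\,D_rF\}.
\]
Thus $L$ is self-adjoint in $L^2(\mu)$, and its kernel consists of the constants. Also, $L_rF$ is orthogonal to every function that does not depend on $x_r$.

For $r\ne r'$, considering the cases $x_r\ne x_{r'}$ and $x_r=x_{r'}$ gives
\[
w(k)\,c_{x_r}c_{x_{r'}}\big(1-\kappa_{x_r}1\{x_r=x_{r'}\}\big)=w(k-\one_{x_r}-\one_{x_{r'}}).
\]
The right side depends on neither $x_r$ nor $x_{r'}$. Therefore
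\[
\E_\mu\big[\big(1-\kappa_{x_r}1\{x_r=x_{r'}\}\big)L_rF\,L_{r'}F\big]
=Z^{-1}\E_\pi\big[w(k-\one_{x_r}-\one_{x_{r'}})(D_rD_{r'}F)^2\big]\ge0.
\]
Sum over $r\ne r'$ and put $J_v=\sum_{r:x_r=v}L_rF$. Completing the square in each cell, we obtain
\begin{equation}\label{eq:bochner}
\E_\mu(LF)^2\ge\sum_r\E_\mu\{(1-\kappa_{x_r})(L_rF)^2\}+\sum_v\E_\mu(\kappa_vJ_v^2).
\end{equation}

Given $G$, choose $F$ with $LF=G-\E_\mu G$. The left side of \eqref{eq:bochner} is then $\Var_\mu(G)$, so $\sum_r\E_\mu(L_rF)^2\le K\Var_\mu(G)$. By orthogonality and the Cauchy--Schwarz inequality,
\begin{align*}
\Var_\mu(G)&=\sum_r\E_\mu\big[\{G-\E_\mu(G\mid x_{-r})\}L_rF\big]\\
&\le\Big\{\sum_r\E_\mu\Var_\mu(G\mid x_{-r})\Big\}^{1/2}\{K\Var_\mu(G)\}^{1/2}.
\end{align*}
This proves (i). For (ii), take $G=\sum_vu_vk_v=\sum_ru_{x_r}$. Since $G-u_{x_r}$ does not depend on $x_r$, the last term of \eqref{eq:bochner} gives
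\[
\Var_\mu(G)=\sum_r\E_\mu(u_{x_r}L_rF)=\sum_vu_v\E_\mu J_v\le\|u\|_2\{\Var_\mu(G)/\kappa\}^{1/2}.
\]

Theorem \ref{thm:var} follows from (i) and \eqref{eq:hist}, with $g_{i^+}(k)=q(z_i^+-k)$ and $g_{j^-}(k)=q(z_j^--n+1+k)$. \qed

\subsection{Proof of Theorem \ref{thm:ent}}

Call a distribution $\rho$ \emph{admissible} if it is obtained from $\mu$ by forcing some edges to be present and replacing the odds of the remaining, free, pairs by arbitrary $\lambda'_r>0$. Then \eqref{eq:b} holds for $\rho$ with the odds $\lambda'_r$. In the next two lemmas, $r$ runs over the free pairs, $a=(a_r)$ and $m=\E_\rho a$. Part (ii) of the first lemma is a case of the criterion of Chen et al.\ (2025). We include a short proof.

\begin{lemma}\label{lem:cov}
Let $\rho$ be admissible.\\
(i) $\Cov_\rho(a)\preceq K\diag(m)$.\\
(ii) If all $K\lambda'_r\le\eta<1$, then $\Cov_\rho(a)\preceq(1-\eta)^{-1}\diag(m)$.
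\end{lemma}

\begin{proof}
For (i), apply Proposition \ref{prop:hist}(i) to linear functions, with $\pi_r$ a point mass for the forced edges.

For (ii), define $b_r$ from $\rho$, and put $Q_rF=(a_r-b_r)\partial_rF$ and $Q=\sum_rQ_r$. The operator $Q$ is self-adjoint, and $\E_\rho(FQF)=\sum_r\E_\rho\{b_r(\partial_rF)^2\}$. Write $r\sim v$ if edge $r$ counts towards $d_v$. Distinct pairs share at most one such $v$. Let
\[
\kappa'_v=1-\frac{q(z_v-d_v)q(z_v-d_v-2)}{q(z_v-d_v-1)^2}\in[0,1].
\]
Fix $r\ne r'$ and all other entries. At three of the four values of $(a_r,a_{r'})$,
\[
\rho(A)\,|a_r-b_r|\,|a_{r'}-b_{r'}|=\rho(A\cup r\cup r').
\]
At $(0,0)$ the left side exceeds the right by $\rho(A)b_rb_{r'}\kappa'_v$ if the pairs share $v$, and equals it otherwise. The common weight contributes $\rho(A\cup r\cup r')(\partial_r\partial_{r'}F)^2\ge0$ to $\E_\rho(Q_rF\,Q_{r'}F)$. Hence
\[
\sum_{r\ne r'}\E_\rho(Q_rF\,Q_{r'}F)\ge\sum_v\E_\rho\Big[\kappa'_v\Big\{\Big(\sum_{r\sim v}b_r\partial_rF\Big)^2-\sum_{r\sim v}(b_r\partial_rF)^2\Big\}\Big]
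\ge-2\sum_r\E_\rho(b_r\partial_rF)^2 .
\]
Since $\E_\rho(Q_rF)^2=\E_\rho\{(b_r+b_r^2)(\partial_rF)^2\}$ and $b_r\le\eta$, we get $\E_\rho(QF)^2\ge(1-\eta)\E_\rho(FQF)$. All nonzero eigenvalues of $Q$ are therefore at least $1-\eta$, so $(1-\eta)\Var_\rho(F)\le\E_\rho(FQF)$. Take $F$ linear and use $\E_\rho b_r=m_r$.
\end{proof}

Let $D(\nu\|\rho)$ denote relative entropy, and let $h(y,m)=y\log(y/m)-y+m$, with $h(0,0)=0$. Part (i) below is a form of entropic independence [Anari et al.\ (2022), Chen and Eldan (2022)]. Part (ii) is the refinement that we need.

\begin{lemma}\label{lem:ent}
Let $\rho$ be admissible, and let $\nu$ have the same support, with $y=\E_\nu a$.\\
(i) $\sum_rh(y_r,m_r)\le K D(\nu\|\rho)$.\\
(ii) If all $K\lambda'_r\le\tau\le1/(4K^2)$, then
\[
(1-2K^2\tau)\sum_rh(y_r,m_r)\le D(\nu\|\rho)+2K^2\sum_ry_r1\{y_r>\tau\}.
\]
\end{lemma}

\begin{proof}
For a set $S$ of free pairs, let $\psi^*$ be the Legendre transform of $\psi(u)=\log\E_\rho e^{u\cdot a_S}$. Each $x\in(0,1)^S$ is the mean of $a_S$ under a unique tilt $\rho_x\propto e^{u\cdot a_S}\rho$. This tilt is admissible, and $\nabla^2\psi^*(x)=\Cov_{\rho_x}(a_S)^{-1}$. Both $\psi^*(x)$ and $\sum_Sh(x_r,m_r)$ vanish at $m_S$ together with their gradients, and the latter has Hessian $\diag(x)^{-1}$. So if $\Cov_{\rho_x}(a_S)\preceq c\,\diag(x)$ on the segment from $m_S$ to $y_S$, Taylor's formula gives
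\begin{equation}\label{eq:leg}
\psi^*(y_S)\ge c^{-1}\sum_{r\in S}h(y_r,m_r).
\end{equation}
We also use the variational bound $D(\nu\|\rho)\ge u\cdot y-\log\E_\rho e^{u\cdot a}$. Taking $S$ to be all free pairs and $c=K$ proves (i).

For (ii), let $S=\{r:y_r\le\tau\}$, and note that all $m_r\le\tau$. By \eqref{eq:b}, a free pair with mean $x_r\le1/2$ under an admissible distribution has odds parameter at most $2Kx_r$. Along the segment, all odds parameters are therefore at most $2K\tau$, those outside $S$ being unchanged. By Lemma \ref{lem:cov}(ii), \eqref{eq:leg} holds with $c^{-1}=1-2K^2\tau$.

Let $u_S$ define the tilt $\rho'=\rho_{y_S}$, and let $u_r=\log(y_r/m_r)>0$ for $r\notin S$. Under $\rho'$, an edge $r\notin S$ has conditional probability at most $K\lambda'_r\le2K^2m_r$ given the other entries. Successive conditioning gives
\[
\log\E_{\rho'}\exp\Big(\sum_{r\notin S}u_ra_r\Big)\le\sum_{r\notin S}2K^2m_r(e^{u_r}-1)\le2K^2\sum_{r\notin S}y_r.
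\]
The variational bound now yields
\[
D(\nu\|\rho)\ge\psi^*(y_S)+\sum_{r\notin S}\{y_r\log(y_r/m_r)-2K^2y_r\}.
\]
Finally, $y_r\log(y_r/m_r)\ge h(y_r,m_r)\ge0$ for $r\notin S$.
\end{proof}

\noindent\emph{Proof of Theorem \ref{thm:ent}(i).}
Let $A\sim\nu=F\mu$. Reveal each edge of $A$ after an independent exponential time of mean one, and let $R_t$ be the set revealed by time $t$. Given $R_t=R$ and the earlier history, $A$ has distribution
\[
\nu_t^R(A)\propto\nu(A)e^{-t|A\setminus R|}1\{A\supseteq R\}.
\]
Define $\mu_t^R$ from $\mu$ in the same way. It is admissible, with odds $e^{-t}\lambda_r$. For $r\notin R$, let $y_r$ and $m_r$ be the means of $a_r$ under $\nu_t^R$ and $\mu_t^R$. For $r\in R$, set both to zero. Inside expectations they are evaluated at $R=R_t$. With $F_t(R)=\E_{\mu_t^R}F$, put
\[
\Phi(t)=\E D(\nu_t^{R_t}\|\mu_t^{R_t})=\E\log F(A)-\E\log F_t(R_t).
\]
Then $\Phi(0)=\E_\mu(F\log F)$ and $\Phi(\infty)=0$. The process $R_t$ gains edge $r$ at rate $y_r$. Direct calculation gives $F_t(R\cup r)/F_t(R)=y_r/m_r$ for $r\notin R$, and $\partial_t\log F_t(R)=-\sum_r(y_r-m_r)$. Hence
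\begin{equation}\label{eq:der}
-\Phi'(t)=\E\sum_rh(y_r,m_r).
\end{equation}

Let $B_r(A)=\nu(A\cup r)/\nu(A)$ for $r\notin A$, and $B_r(A)=0$ otherwise. The formula for $\nu_t^R$ gives
\begin{equation}\label{eq:mart}
e^ty_r=\E\{B_r(A)\mid R_t\}.
\end{equation}
As $t\to\infty$, the distribution of $R_t$ tends to $\nu$. For each fixed $R$ we have $e^ty_r\to B_r(R)$ and $e^tm_r\to b_r(R)$. Since $h$ is homogeneous of degree one, $-e^t\Phi'(t)$ tends to
\[
\mathcal I=\sum_r\E_\nu h(B_r,b_r)=\sum_r\E_\mu\{b_r\,h(F(A\cup r),F(A))\}.
\]
Thus $\Psi(t)=e^t\Phi(t)$ also tends to $\mathcal I$. Because $h(x,y)\le h(x,y)+h(y,x)=(x-y)\log(x/y)$, it suffices to prove $\Phi(0)\le C\mathcal I$.

Let $t_0=\log(8K^3\Lambda)$. By \eqref{eq:der} and Lemma \ref{lem:ent}(i), $-\Phi'\le K\Phi$, so
\begin{equation}\label{eq:early}
\Phi(0)\le e^{(K-1)t_0}\Psi(t_0).
\end{equation}
For $t\ge t_0$, put $\zeta_t=e^{-(t-t_0)/2}$ and apply Lemma \ref{lem:ent}(ii) with $\tau=\zeta_t/(4K^2)$. This is allowed because $K\Lambda e^{-t}=\zeta_t^2/(8K^2)\le\tau$. Since $(1-\zeta_t/2)^{-1}\le1+\zeta_t\le2$,
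\begin{equation}\label{eq:late}
-\Psi'(t)\le\zeta_t\Psi(t)+4K^2\sum_r\E\big[e^ty_r1\{e^ty_r>2K\Lambda/\zeta_t\}\big].
\end{equation}
We have $x1\{x>2c\}\le2(x-c)_+$ for $c>0$. By \eqref{eq:mart} and Jensen's inequality, the $r$th expectation in \eqref{eq:late} is at most $2\E_\nu(B_r-K\Lambda/\zeta_t)_+$. Moreover,
\[
\int_{t_0}^\infty(B_r-K\Lambda/\zeta_t)_+\,dt=2h(B_r,K\Lambda)1\{B_r>K\Lambda\}\le2h(B_r,b_r),
\]
because $b_r\le K\Lambda$ and $h(B_r,\cdot)$ decreases on $(0,B_r]$. The last term of \eqref{eq:late} therefore has integral at most $16K^2\mathcal I$. As $\int_{t_0}^\infty\zeta_t\,dt=2$, Gr\"onwall's inequality gives
\[
\Psi(t_0)\le e^2(1+16K^2)\mathcal I\le126K^2\mathcal I.
\]
Together with \eqref{eq:early}, this proves (i).

\medskip
\noindent\emph{Proof of (ii).}
The Gibbs sampler inserts edge $r$ at rate $b_r/(1+b_r)\ge b_r/(1+K\Lambda)$. By (i), its relative entropy to $\mu$ decays exponentially at rate at least $1/\{C(1+K\Lambda)\}$.

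Except with probability $\delta/2$, every pair has been updated by time $\log(2N/\delta)$. Condition on update times with this property. By \eqref{eq:b}, each conditional probability of a value of $a_r$ is within a factor $K$ of its probability under $\P$. Considering the last update of each pair, the chain is at $A$ with probability at most $K^N\P(A)$. Also $\mu(A)\ge K^{-N}\P(A)$. The relative entropy at this time is thus at most $2\epsilon N$. Its exponential decay and Pinsker's inequality give (ii).

\medskip
\noindent\emph{Proof of (iii).}
Algorithm \ref{alg} inserts edge $r$ at rate $b_r$, so its relative entropy decays at rate at least $1/C$. The initial value is $-\log\mu(\emptyset)\le\sum_r\log(1+K\lambda_r)\le KM$. At time $T$ it is at most $\delta^2$, and Pinsker's inequality applies.

There are $KMT$ proposals on average, and no more deletions than proposals. In the $p_0$ model, a proposal draws $i$ with weight $e^{\alpha_i}\sum_{j\ne i}e^{\beta_j}$ and then $j\ne i$ with weight $e^{\beta_j}$. After $O(n)$ preprocessing, each move takes $O(\log n)$ time, using partial sums and a balanced tree of present edges. \qed

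\subsection{Proof of Theorem \ref{thm:lik}}

Let $U=\|z-d(A)\|_1/2$ and $\varphi(t)=\log\E_\theta e^{-tU}$, so that $\P_\theta(z)=\tanh(\epsilon/4)^{2n}e^{\varphi(\epsilon)}$. Let $\mu^{(t)}\propto e^{-tU}\P_\theta$. One edge changes $U$ by at most one. Theorem \ref{thm:var} and \eqref{eq:b}, with $t$ in place of $\epsilon$, give $\varphi''(t)=\Var_{\mu^{(t)}}(U)\le e^{2t}M$.

Put $k=\lceil\epsilon e^{2\epsilon}M^{1/2}\rceil$ and $\Delta=\epsilon/k$. For $t=0,\Delta,\ldots,\epsilon-\Delta$, the variable $W=e^{-\Delta U}$ has mean $e^{\varphi(t+\Delta)-\varphi(t)}$ under $\mu^{(t)}$. Since $t+2\Delta\le2\epsilon$,
\[
\frac{\E W^2}{(\E W)^2}=e^{\varphi(t+2\Delta)-2\varphi(t+\Delta)+\varphi(t)}\le\exp(\Delta^2e^{4\epsilon}M)<3.
\]
At each level, average $J=\lceil32k/\delta^2\rceil$ independent copies of $W$, and multiply the $k$ averages. The product is unbiased for $e^{\varphi(\epsilon)}$, with relative variance at most $(1+2/J)^k-1\le\delta^2/8$. By Chebyshev's inequality, its relative error exceeds $\delta$ with probability at most $1/8$.

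Draw each copy by Algorithm \ref{alg} with accuracy $1/(8kJ)$. This adds at most $1/8$ to the failure probability. The proof of Theorem \ref{thm:ent} covers $\mu^{(0)}$, and $C$ increases with $\epsilon$, so one constant serves all levels. There are $kJ=O((1+M)/\delta^2)$ runs. They share the preprocessing, and $U$ is updated at each move. The time bound follows. \qed

\subsection{Proof of Theorem \ref{thm:cov}}

By \eqref{eq:hist}, the covariance matrices of $d$ and $k$ have the same eigenvalues. Part (i) follows from Proposition \ref{prop:hist}(ii) with $\kappa=1-e^{-1/\sigma^2}\ge1/(\sigma^2+1)$.

For (ii) we use the recursive coupling of Chen and Zhang (2023) and Chen and Gu (2024), written here for histograms.

\begin{lemma}\label{lem:couple}
Let $\mu(x)\propto\prod_r\pi_r(x_r)\prod_ug_u(k_u)$, where each record has two possible cells. Let each $g_u$ be either positive and log-concave, or the indicator of one integer. Define $\mu'$ by replacing $g_v(\cdot)$ with $g_v(\cdot+1)$, and assume that both normalizing constants are positive. Then the counts $k$ under $\mu$ and $k'$ under $\mu'$ can be coupled so that $k'+\one_v=k+\one_u$ for a random cell $u$.
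\end{lemma}

\begin{proof}
We use induction on the number of records. If no record can occupy $v$, then $\mu=\mu'$ and we take $u=v$.

Otherwise $\E_{\mu'}k_v\le\E_\mu k_v$. This is immediate if $g_v$ is an indicator, and in the other case it holds because $g_v(k+1)/g_v(k)$ is nonincreasing. So some record $r$, with cells $v$ and $v'$, has $\mu'(x_r=v)\le\mu(x_r=v)$. Couple its two positions so that either $x_r=x'_r$ or $(x_r,x'_r)=(v,v')$. Remove the record, and in each system shift the function $g$ of the cell that it occupies.

In the first case the two reduced systems still differ by a shift at $v$, and induction applies. In the second case they differ by a shift at $v'$. Induction then gives reduced counts with $\tilde k'+\one_{v'}=\tilde k+\one_u$. Since $k=\tilde k+\one_v$ and $k'=\tilde k'+\one_{v'}$, the claim follows.
\end{proof}

Apply the lemma to the network, with $g_v$ the indicator of $j+1$, where $0\le j\le n-2$. The counts conditioned on $k_v=j+1$ and on $k_v=j$ can then be coupled so that their difference is $\one_v-\one_u$ for some $u\ne v$. This has two consequences.

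First, $\E_\mu(k_u\mid k_v)$ is nonincreasing in $k_v$ for $u\ne v$. The off-diagonal entries of $\Cov_\mu(k)$ are thus nonpositive. Its rows sum to zero, because $\sum_uk_u=N$. By Gershgorin's theorem,
\begin{equation}\label{eq:gersh}
\Cov_\theta(d\mid z)\preceq2\max_v\E_\theta(Y_v^2\mid z)\,I,\qquad Y_v=|z_v-d_v|.
\end{equation}

Second, let $\|\theta-\theta^*\|_\infty\le\epsilon/32$, and write $\E_*$ for $\E_{\theta^*}(\cdot\mid z)$. Replacing $\theta^*$ by $\theta$ tilts the conditional distribution by $e^{\gamma\cdot k}$, with $\|\gamma\|_\infty\le\epsilon/32$. By the coupling, $j\mapsto\log\E_*(e^{\gamma\cdot k}\mid k_v=j)$ is $(\epsilon/16)$-Lipschitz. Subtract its value at the $j\in\{0,\ldots,n-1\}$ that minimizes $Y_v$. The result is at most $\epsilon Y_v/16$ in absolute value. Hence, by Jensen's inequality,
\[
\E_\theta(e^{\epsilon Y_v/8}\mid z)\le\frac{\E_*e^{3\epsilon Y_v/16}}{\E_*e^{-\epsilon Y_v/16}}
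\le\E_*e^{3\epsilon Y_v/16}\;\E_*e^{\epsilon Y_v/16}\le\E_*e^{\epsilon Y_v/4}.
\]
The right side does not depend on $\theta$. Its mean over $z$ is
\[
\E e^{\epsilon|\xi_v|/4}=\frac{(1+e^{-\epsilon/4})^2}{1+e^{-\epsilon/2}}\le2.
\]
By Markov's inequality, with probability at least $1-\delta$ it is at most $4n/\delta$ for all $2n$ cells. The function $(1+\log x)^2$ is increasing and concave on $[1,\infty)$. On this event, therefore,
\[
\E_\theta\{(\epsilon Y_v/8)^2\mid z\}\le\{1+\log(4n/\delta)\}^2 .
\]
Substituting in \eqref{eq:gersh} proves (ii). \qed

\subsection{Proofs of Theorem \ref{thm:joint} and Corollary \ref{cor}}

For $(x,y)\in H$,
\[
\sum_{i\ne j}(x_i+y_j)^2=n\|x\|_2^2+n\|y\|_2^2+2\Big(\sum_ix_i\Big)^2-\|x+y\|_2^2\ge(n-2)(\|x\|_2^2+\|y\|_2^2).
\]
The quadratic form of $V(\theta)$ is the same sum with weights $p_{i,j}(1-p_{i,j})$. Hence $V(\theta)\succeq\omega I$ on $H$, and (i) follows from \eqref{eq:hess}.

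The EM step maps $\theta$ to the maximizer over $\theta'\in\Theta$ of
\[
\theta'\cdot\E_\theta(d\mid z)-\sum_r\log\{1+\lambda_r(\theta')\}.
\]
The map $\theta\mapsto\E_\theta(d\mid z)$ has derivative $\Cov_\theta(d\mid z)$, so it is $s$-Lipschitz on $\Theta$. The subtracted function is $\omega$-strongly convex, so the maximizer is a $(1/\omega)$-Lipschitz function of $\E_\theta(d\mid z)$. By \eqref{eq:hess} and the first-order condition, the maximizer of $\ell$ is a fixed point. This proves (ii).

For (iii) we use a two-scale argument, as in Bauerschmidt and Bodineau (2019). All expectations are now under the joint posterior. By (i), the posterior of $\theta$ is $(\omega-s)$-strongly log-concave. The inequality of Brascamp and Lieb (1976) states that such a distribution satisfies $\Var(\phi)\le(\omega-s)^{-1}\E\|\nabla\phi\|_2^2$ for smooth $\phi$. Take $\phi(\theta)=\E\{F(A)\mid\theta\}$. Its gradient is the projection of $\Cov(F,d\mid\theta)$ on $H$, so $\|\nabla\phi\|_2^2\le s\Var(F\mid\theta)$. Therefore
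\[
\Var(\phi)\le\frac{s}{\omega-s}\{\Var(F)-\Var(\phi)\},\qquad\text{that is,}\qquad\Var(\phi)\le\frac s\omega\Var(F).
\]
Any function of $\theta$ and any function of $A$ thus have correlation at most $\varrho=\sqrt{s/\omega}$.

Let $G(\theta,A)$ be square integrable with mean zero, and put $G_1=\E(G\mid\theta)$ and $G_2=\E(G\mid A)$. Then
\[
\E G_1^2+\E G_2^2=\E\{G(G_1+G_2)\}\le(\E G^2)^{1/2}\{(1+\varrho)(\E G_1^2+\E G_2^2)\}^{1/2},
\]
so $\E G_1^2+\E G_2^2\le(1+\varrho)\E G^2$. Applying Theorem \ref{thm:var} at each $\theta$, we conclude that
\begin{align*}
(1-\varrho)\Var(G)&\le\E\Var(G\mid\theta)+\E\Var(G\mid A)\\
&\le K\Big\{\sum_r\E\Var(G\mid\theta,A_{-r})+\E\Var(G\mid A)\Big\}.
\end{align*}
The expression in braces is the Dirichlet form of the sampler. This proves (iii).

For the corollary we use Theorem 1 of Yan (2021), stated there with $\beta_n=0$. If $(1+4/\epsilon)e^{12\|\theta^*\|_\infty}=o((n/\log n)^{1/2})$, then the moment estimator exists with probability tending to one and $\|\widehat\theta-\theta^*\|_\infty=o_p(1)$. This holds for every bounded sequence $\theta^*$, hence uniformly on the support of the prior. Passing between the two normalizations at most doubles the sup norm. So $\P(\theta^*\in\Theta)\to1$, and this probability is the expected posterior mass of $\Theta$.

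When $\theta^*\in\Theta$, every point of $\Theta$ is within $\epsilon/32$ of $\theta^*$. Theorem \ref{thm:cov}(ii) with $\delta=1/n$ then allows $s=O(\log^2n)$, while $\omega$ is at least a constant times $n$. Theorem \ref{thm:joint}(iii), applied to the prior restricted to $\Theta$, completes the proof. \qed

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Anari, N., Jain, V., Koehler, F., Pham, H. T. and Vuong, T.-D. (2022). Entropic independence: optimal mixing of down-up random walks. \emph{STOC}.
\item arXiv:2612.46366. Degree-free block factorization of entropy from spectral independence. Preprint.
\item Bauerschmidt, R. and Bodineau, T. (2019). A very simple proof of the LSI for high temperature spin systems. \emph{J. Funct. Anal.} 276.
\item Boudou, A.-S., Caputo, P., Dai Pra, P. and Posta, G. (2006). Spectral gap estimates for interacting particle systems via a Bochner-type identity. \emph{J. Funct. Anal.} 232.
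\item Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.} 22.
\item Canonne, C., Kamath, G. and Steinke, T. (2020). The discrete Gaussian for differential privacy. \emph{NeurIPS}.
\item Chang, J., Hu, Q., Kolaczyk, E. D., Yao, Q. and Yi, F. (2024). Edge differentially private estimation in the $\beta$-model via jittering and method of moments. \emph{Ann. Statist.} 52.
\item Chen, X., Chen, Z., Chen, Z., Yin, Y. and Zhang, X. (2025). Rapid mixing on random regular graphs beyond uniqueness. arXiv:2504.03406.
\item Chen, X., Chen, Z. and Zhang, X. (2026). Degree-free spectral independence for log-concave Holant measures. arXiv:2609.18835.
\item Chen, X., Feng, W., Yin, Y. and Zhang, X. (2021). Rapid mixing of Glauber dynamics via spectral independence for all degrees. \emph{FOCS}.
\item Chen, X. and Liu, K. (2026). An FPRAS for counting common bases of two matroids. arXiv:2610.06724.
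\item Chen, X. and Zhang, X. (2023). A near-linear time sampler for the Ising model with external field. \emph{SODA}.
\item Chen, Y. and Eldan, R. (2022). Localization schemes: a framework for proving mixing bounds for Markov chains. \emph{FOCS}.
\item Chen, Z. and Gu, Y. (2024). Fast sampling of $b$-matchings and $b$-edge covers. \emph{SODA}.
\item Chen, Z. and Wang, S. (2026). High-dimensional ultra-log-concave distributions. arXiv:2609.23994.
\item Dwork, C., McSherry, F., Nissim, K. and Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. \emph{TCC}.
\item G\"obel, A., Jenssen, M., Michelen, M., Pappik, M., Perkins, W. and Schiller, L. (2026). A simple proof of rapid mixing on random regular graphs beyond uniqueness. arXiv:2606.27545.
\item Hay, M., Li, C., Miklau, G. and Jensen, D. (2009). Accurate estimation of the degree distribution of private networks. \emph{ICDM}.
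\item Ju, N., Awan, J., Gong, R. and Rao, V. (2022). Data augmentation MCMC for Bayesian inference from privatized data. \emph{NeurIPS}.
\item Karwa, V. and Slavkovi\'c, A. (2016). Inference using noisy degrees: differentially private $\beta$-model and synthetic graphs. \emph{Ann. Statist.} 44, 87--112.
\item Mandal, B. and Nandy, S. (2026). Privacy utility trade offs for parameter estimation in degree heterogeneous higher order networks. arXiv:2602.03948.
\item OpenAI (2026). Approximate counting of common bases of two matroids. Preprint, github.com/openai/math.
\item \v{S}tefankovi\v{c}, D., Vempala, S. and Vigoda, E. (2009). Adaptive simulated annealing: a near-optimal connection between sampling and counting. \emph{J. ACM} 56.
\item Williams, O. and McSherry, F. (2010). Probabilistic inference and differential privacy. \emph{NeurIPS}.
\item Yan, T. (2021). Directed networks with a differentially private bi-degree sequence. \emph{Statist. Sinica} 31. arXiv:1705.01715.
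\end{list}

\end{document}
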